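# Statistical Query Learning Does Not Survive Unknown Multiclass Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kearns showed that a statistical query algorithm can be simulated, with polynomial overhead, from binary labels corrupted at an unknown rate. We prove that his simulation has no counterpart for many labels. For infinitely many $K$, we give a non-explicit class of $K$-valued concepts that is learnable under every distribution from polynomially many statistical queries of inverse polynomial accuracy. Yet under an unknown noise matrix that preserves each label with probability $1/2+1/(2K)$, learning the class from statistical queries requires either $2^{(\log K)^{1.58}}$ queries or correspondingly fine accuracy. We also consider simulations that inspect individual noisy examples but use the given algorithm as a black box. At any fixed noise rate above $1/2$, these have superpolynomial cost even for well-conditioned matrices that favor the true label, and quasi-polynomial cost would imply the log-rank conjecture. Our bounds count queries and examples rather than time.

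## 1 Introduction

In this paper, we ask how far the main theorem of Kearns [11] extends beyond two labels. That theorem converts any statistical query algorithm into one tolerating the classification noise of Angluin and Laird [2], at a cost polynomial in $1/(1-2\eta)$ for noise rate $\eta$. Its proof has two steps. The first expresses noise-free probabilities in terms of noisy ones and $\eta$. The second disposes of the unknown $\eta$ by trying every value on a grid.

With $K$ labels, the noise is described by a $K\times K$ matrix. The first step survives as matrix inversion [15, 17], but the grid now has size exponential in $K^2$. It is natural to hope that a better search would restore the theorem. We show that the difficulty is inherent.

Our main result, given in Section 6, concerns a very simple kind of noise. The labels are divided into two unknown halves. With probability $1/2-1/(2K)$, the true label is replaced by a random label from the other half. Thus $1/(1-2\eta)=K$, and the true label is more than $K/2$ times as likely to be seen as any other. We construct a class with polynomial statistical query complexity under *every* distribution, and the same holds under this noise if the halves are known. If they are unknown, the complexity is at least $2^{(\log K)^{1.58}}$, even under the uniform distribution. This rules out every polynomial simulation that, like Kearns's, uses its noisy examples only to estimate probabilities.

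In Section 7 we allow a simulation to use its examples arbitrarily, provided that it treats the given algorithm as a black box. At noise rates just above $1/2$, we turn any low-rank sign matrix without large monochromatic rectangles into a lower bound. Polynomial cost is again impossible, and a quasi-polynomial simulation would prove the log-rank conjecture.

The closest earlier work is that of Diakonikolas, Ma, Ren and Tzamos [6], who note the absence of a multiclass version of Kearns's theorem. They prove superpolynomial lower bounds for linear classifiers under a *known* noise matrix. That matrix is singular, so it is the first step of the simulation that fails. Our matrices have polynomially bounded inverses, and it is the second step that fails. Methods for estimating an unknown matrix [10, 15] rely on anchor points or irreducibility conditions. Our concepts are deterministic, so every input is an anchor point, and $\mathrm{poly}(\log K,1/\epsilon)$ noisy examples suffice to learn our main class by exhaustive search.

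Most of our effort goes into making the class learnable under every distribution. This requirement is far stronger than learnability under each known distribution [7], and was only recently separated from representability by halfspaces [14]. Sections 2 and 3 give the definitions and the simulation for a known matrix. Sections 4 and 5 develop our two tools, and Section 8 lists open problems.

## 2 The Multiclass Noise Model

A concept is a function $f$ from $X=\{0,1\}^n$ to a set of $K$ labels. For a distribution $\mathcal D$ on $X$, the error of a hypothesis $h$ is $\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]$. Distributions on labels are row vectors, $\mathbf 1$ is the all-ones vector, and logarithms are to base 2.

**Definition 1** *(Label Noise)* A *noise matrix* is a $K\times K$ matrix $T$ whose rows $T_j$ are probability vectors. A noisy example is a pair $\langle x,y\rangle$ with $x\sim\mathcal D$ and $y\sim T_{f(x)}$. The *noise rate* is $\eta=\max_j(1-T_{jj})$. We write $\kappa(T)$ for the largest $\ell_1$ norm of a row of $T^{-1}$.

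If $\eta<1/2$, then diagonal dominance gives $\kappa(T)\le 1/(1-2\eta)$.

**Definition 2** *(Statistical Queries)* A query is a pair $(\chi,\alpha)$, where $\chi$ is a boolean function of an input and a label. The oracle $STAT(f,\mathcal D)$ may return any number within $\alpha$ of $\Pr[\chi(x,f(x))=1]$. The oracle $STAT^T(f,\mathcal D)$ does the same for $\Pr[\chi(x,y)=1]$, where $\langle x,y\rangle$ is a noisy example. An algorithm has *complexity* $q$ if it makes at most $q$ queries, each with $\alpha\ge1/q$.

**Remark 1: Computation.** Complexity ignores running time. Our classes are chosen at random, and we do not claim that they can be evaluated or learned in polynomial time. Our lower bounds likewise allow unlimited computation.

**Remark 2: Expectations.** With polynomial overhead, an algorithm can estimate the mean of a $[-1,1]$-valued function by querying its level sets. It can also condition on an event of inverse polynomial probability by taking a ratio.

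## 3 Simulating Statistical Queries When the Noise Is Known

The following standard observation [15, 17] is the benchmark for our lower bounds.

**Lemma 1** *If an invertible $T$ is known, then a query $(\chi,\alpha)$ to $STAT(f,\mathcal D)$ can be answered using $K^2$ queries to $STAT^T(f,\mathcal D)$, each with allowed error $\alpha/(K\kappa(T))$.*

**Proof:** Since $\sum_j T_{f(x),j}(T^{-1})_{jl}$ is the indicator of $f(x)=l$, we have
$$\Pr[\chi(x,f(x))=1]=\sum_{j,l}(T^{-1})_{jl}\,\Pr[y=j,\ \chi(x,l)=1].$$
The coefficients have total absolute value at most $K\kappa(T)$. □(Lemma 1)

## 4 Learning from Low-Rank Clues

In this section we give a way of making a class learnable under every distribution while leaving its labels largely random. Each label will be confined to the inputs on which a certain row of a low-rank matrix is nonpositive. We show that any distribution on those inputs either has heavy points or nearly identifies the row.

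A *rectangle* in $A\times B$ is a product $A'\times B'$ of subsets. The *density* of a subset is its fraction of the ambient set.

Every matrix of rank at most $\rho$ has at most $\rho$ *spanning rows*, of which every row is a combination with coefficients in $[-1,1]$. To find them, choose a basis of rows of maximum volume and apply Cramer's rule [3].

**Definition 3** *(Clues)* Let $0<c\le1$. A matrix $\tau:A\times B\to[-1,1]$ is a *$(\rho,c,N)$-clue* if it has rank at most $\rho$ and average at least $c$ on every rectangle whose two sides have density at least $1/N$.

Let $N=2^n$. A *sample* consists of $N$ rows and $N$ columns, drawn uniformly and independently and counted with multiplicity. We identify the sampled columns with $X=\{0,1\}^n$.

**Lemma 2** *Let $\tau$ be a $(\rho,c,N)$-clue, and let $t=\lceil\rho\log(9\rho/c)\rceil+5$. With probability at least $15/16$, the sample has the following property. For every distribution $P$ on $X$ giving each point mass at most $c/(16t)$, at most $t$ sampled rows $a$ satisfy $\mathbf E_{x\sim P}[\tau(a,x)]\le c/4$.*

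**Proof:** Write $\tau(a,\cdot)=\sum_l c_{al}u_l$ in terms of spanning rows. Consider all vectors $\mu$ whose coordinates are multiples of $c/(4\rho)$ in $[-1,1]$. There are at most $(9\rho/c)^\rho$ of them. For each, let
$$A_\mu=\Big\{a\in A:\ \sum_l c_{al}\mu_l\le c/2\Big\}.$$

If $A_\mu$ has density less than $1/N$, call it *exceptional*. Otherwise, let $B_\mu$ be the set of columns whose average over $A_\mu$ is less than $c$, and call $B_\mu$ exceptional. By Definition 3, $B_\mu$ has density less than $1/N$.

An exceptional set receives $t$ or more samples with probability at most $1/t!\le2^{1-t}$. So with probability at least $15/16$, none does. Assume this holds.

Given $P$, obtain $\mu$ by rounding each $\mathbf E_P[u_l]$ toward zero. Then $A_\mu$ contains every row with $\mathbf E_P[\tau(a,\cdot)]\le c/4$, and every row of $A_\mu$ has $\mathbf E_P[\tau(a,\cdot)]\le3c/4$. It suffices to show that $A_\mu$ is exceptional. If it were not, then $P(B_\mu)\le c/16$. The average of $\mathbf E_P[\tau(a,\cdot)]$ over $a\in A_\mu$ would then be at least $c-2P(B_\mu)>3c/4$, a contradiction. □(Lemma 2)

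**Lemma 3** *Let $\tau_+$ and $\tau_-$ be $(\rho,c,N)$-clues on $A\times B$, and fix a sample having the property of Lemma 2 for both. Let $\{f_s\}$ be a family of $K$-valued concepts on $X$. Suppose that each index $s$ and label $j$ are assigned a sampled row $a(s,j)$ and a sign $z(s,j)$ such that:*

- *for each $j$, the map $s\mapsto a(s,j)$ is one-to-one;*
- *$f_s(x)=j$ implies $\tau_{z(s,j)}(a(s,j),x)\le0$.*

*Then a deterministic algorithm of complexity $\mathrm{poly}(K,\rho,1/c,n,1/\epsilon)$ learns the family to error $\epsilon$ from $STAT(f,\mathcal D)$, for every unknown $\mathcal D$.*

**Proof:** Let $\theta=\epsilon c/(32Kt)$. The algorithm has four phases.

First, it finds the heavy points. It searches the tree of input prefixes, estimating masses within $\theta/8$ and retaining a prefix if its estimate is at least $3\theta/4$. At most $2/\theta$ prefixes survive at each level. The resulting set $W\subseteq X$ contains every point of mass at least $\theta$, and each of its points has mass at least $5\theta/8$. So $K$ further queries per point determine the labels on $W$.

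Second, it estimates $\Pr[x\notin W,\ f(x)=j]$ within $\epsilon/(4K)$ for every $j$. If all the estimates are at most $3\epsilon/(4K)$, it outputs any hypothesis that is correct on $W$. Otherwise, it has found a label $j$ for which this event has probability at least $\epsilon/(2K)$. Let $P$ be $\mathcal D$ conditioned on the event. Every point has $P$-mass at most $2K\theta/\epsilon=c/(16t)$.

Third, for both signs $z$, it estimates the $P$-mean of each spanning row of $\tau_z$ within $c/(8\rho)$. This determines every $\mathbf E_P[\tau_z(a,\cdot)]$ within $c/8$. It retains the indices $s$ for which the estimate at $z(s,j)$ and $a(s,j)$ is at most $c/8$. The target is retained, and by Lemma 2 at most $2t$ indices are.

Finally, it estimates the error of each retained concept within $\epsilon/2$, and outputs the one with the smallest estimate. □(Lemma 3)

Note that the algorithm chooses its queries using only the clues, the assignments and the earlier answers. The values $f_s(x)$ are needed only to evaluate the output or a query of the last phase. Each such evaluation involves a single index $s$.

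## 5 A Low-Rank Matrix That Is Balanced on Large Rectangles

We now need clues in which $N$ is superpolynomial in the rank. We obtain them from the iterated sortedness function of Ambainis [1], whose gap between degree and certificate size was exploited by O'Donnell et al. [13]. To pass from functions to matrices we use the following result.

**Junta Theorem** (Göös, Lovett, Meka, Watson and Zuckerman [9]) *Let $b=100\log\nu$. For $a,x\in(\{0,1\}^b)^\nu$, let $z(a,x)\in\{\pm1\}^\nu$ have coordinates $(-1)^{\langle a_i,x_i\rangle}$. For every rectangle $R$ and every $d$, there is a nonnegative combination $h$ of conjunctions of at most $d$ literals such that, for uniform $(a,x)$ and every $z$,*
$$\Pr[(a,x)\in R\mid z(a,x)=z]\in(1\pm2^{-\Omega(b)})\,h(z)\pm2^{-\Omega(db)}.$$

**Lemma 4** *Let $k$ be sufficiently large, and let $d=\lfloor3^k/40\rfloor$. There is a $\pm1$ matrix $\Gamma$ of rank $2^{O(k2^k)}$ whose average lies in $[-1/10,1/10]$ on every rectangle of density at least $2^{-d}$.*

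**Proof:** The polynomial
$$\phi(z)=(z_1z_2+z_2z_3+z_3z_4-z_1z_4)/2$$
is $\pm1$-valued on $\{\pm1\}^4$, since it is the majority of $z_1z_2$, $z_2z_3$ and $z_3z_4$. We claim that
$$|\phi(\mu)|\le(|\mu_1|+|\mu_2|+|\mu_3|+|\mu_4|)/3\qquad\text{for }\mu\in[-1,1]^4.\tag{1}$$
On each orthant, the difference between $\pm\phi$ and the right side is multilinear. So it suffices to check $\mu\in\{0,\pm1\}^4$. There $|\phi|$ is $0$ if at most one coordinate is nonzero, at most $1/2$ if two are, and at most $1$ otherwise.

Let $\Phi$ be the depth-$k$ tree of $\phi$ gates. It has $\nu=4^k$ inputs and degree at most $2^k$. By Equation (1) and induction, independent inputs with means $\mu_i$ give
$$|\mathbf E[\Phi]|\le3^{-k}\sum_i|\mu_i|.\tag{2}$$

Let $b=200k$ and $\Gamma(a,x)=\Phi(z(a,x))$. There are at most $(\nu+1)^{2^k}$ monomials in $\Phi$, and each gives a matrix of rank at most $2^{b2^k}$. This proves the rank bound.

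For uniform $(a,x)$, the coordinates of $z$ are independent with mean $2^{-b}$. Conditioned on any conjunction of at most $d$ literals, Equation (2) gives $|\mathbf E[\Phi]|\le(d+1)/3^k\le1/30$. Hence the function $h$ supplied by the Junta Theorem for a rectangle $R$ satisfies $|\mathbf E[h\Phi]|\le\mathbf E[h]/30$. As $k\to\infty$, we therefore have
$$\Pr[R]\ge(1-o(1))\mathbf E[h]-o(2^{-d}),\qquad |\mathbf E[1_R\Gamma]|\le(1/30+o(1))\mathbf E[h]+o(2^{-d}).$$
If $\Pr[R]\ge2^{-d}$, these give $|\mathbf E[1_R\Gamma]|\le\Pr[R]/10$. □(Lemma 4)

## 6 A Hard Class for Noise Rates Below One Half

Let $\beta=1/K$, and let $\xi\in\{\pm1\}^K$ have equally many entries of each sign. The *split matrix* of $\xi$ is
$$T=\frac{1+\beta}{2}\,I+\frac{1-\beta}{2}\cdot\frac{\mathbf 1^\top\mathbf 1-\xi^\top\xi}{K}.$$
This is the noise described in the introduction. It has rate $1/2-1/(2K)$, so $\kappa(T)\le K$. Its eigenvalue is $1$ on $\mathbf 1$, is $\beta$ on $\xi$, and is $(1+\beta)/2$ on all vectors orthogonal to both.

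**Theorem 5** *For infinitely many $K$, there are a class $\mathcal F$ of $K$-valued concepts on $\{0,1\}^n$, where $n\le(\log K)^2$, and a split matrix $T^f$ for each $f\in\mathcal F$, such that:*

- *(No noise, or known noise) $\mathcal F$ is learnable to error $\epsilon$ under every distribution with complexity $\mathrm{poly}(K,1/\epsilon)$, either from $STAT$ or from $STAT^T$ for any known split matrix $T$.*
- *(Unknown noise) Let $\mathcal D$ be uniform, and let $f$ be drawn uniformly from $\mathcal F$. There is a valid oracle $STAT^{T^f}(f,\mathcal D)$ against which every algorithm of complexity $2^{(\log K)^{1.58}}$, even a randomized one, achieves error at most $0.99$ with probability only $o(1)$.*

Before giving the proof, we describe the idea. The true label of $x$ will lie in the half selected by a row $G(a,\cdot)$ of a low-rank matrix, and this supplies the clue. The noise shrinks this signal to $\beta G(a,\cdot)$ but cannot erase it. We hide what remains by tilting the label probabilities slightly, so that *every* candidate split displays the signal of its own row.

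The tilt would put a little mass on forbidden labels, which would destroy the clue. We therefore cancel that mass with a correction that is orthogonal between different targets. The correction plays the role that moment matching plays in lower bounds for Massart noise [5].

**Proof:** Let $k$ be large, and take $\Gamma$ and $d$ from Lemma 4. Set
$$m=\lceil(3/2)^k\rceil,\qquad n=\lfloor d/4\rfloor,\qquad N=2^n,$$
and let $\mathbb F$ be the field with $2^{2^k}$ elements.

*The clues.* A row $a\in A$ consists of a row $a_0$ of $\Gamma$ and $m$ groups. Group $i$ contains a *key* $y_i\in\mathbb F$ and $k$ rows $a_{i1},\dots,a_{ik}$ of $\Gamma$. Similarly, a column $x\in B$ consists of a column $x_0$ of $\Gamma$ and $m$ groups. Group $i$ contains $w_i,w_i'\in\mathbb F$ and $k$ columns $x_{i1},\dots,x_{ik}$ of $\Gamma$.

Let $\sigma_i\in\{\pm1\}^k$ encode the first $k$ bits of $w_iy_i+w_i'$. Define matrices on $A\times B$ by
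$$S=\Gamma(a_0,x_0),\qquad F_i=1\big[\Gamma(a_{ij},x_{ij})=\sigma_{ij}\text{ for all }j\le k\big],$$
$$G=S\Big(1-\frac1m\sum_iF_i\Big),\qquad \tau_z=\frac{1[S=-z]}{m}\Big(1-\sum_iF_i\Big)\quad(z=\pm1).$$

For a fixed key $y_i$, the matrix $F_i$ is an entrywise product of $k$ matrices of rank at most $\mathrm{rank}(\Gamma)+1$. Summing over the keys, we see that $G$, $\tau_+$ and $\tau_-$ have rank at most $\rho=2^{Ck^22^k}$ for an absolute integer constant $C$. Their entries lie in $[-1,1]$.

We claim that each $\tau_z$ is a $(\rho,1/(4m),N)$-clue. Draw $(a,x)$ uniformly from a rectangle of density at least $N^{-2}\ge2^{-d/2}$. Condition on everything except the row and column of one copy of $\Gamma$. These are then uniform on a rectangle of $\Gamma$. The probability that this rectangle has density below $2^{-d}$ is at most $2^{-d}/2^{-d/2}$. So for any event $E$ and sign $\sigma$ determined by the conditioned coordinates, Lemma 4 gives
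$$\Pr[E\text{ holds and this copy equals }\sigma]\le0.55\Pr[E]+2^{-d/2}.$$
It follows that $\Pr[S=-z]\ge0.45-2^{-d/2}$, and by induction that $\Pr[F_i=1]\le0.55^k+k2^{-d/2}=o(1/m)$. Therefore
$$\mathbf E[\tau_z]\ge\frac1m\Big(\Pr[S=-z]-\sum_i\Pr[F_i=1]\Big)\ge\frac1{4m}.$$

*The labels and the noise.* Write $G(a,\cdot)=\sum_{l\le\rho}c_{al}u_l$ in terms of spanning rows of $G$, padding with zero functions if necessary. Let
$$M=4\rho m2^{km},\qquad K=2\rho M.$$
Then $\log K=\Theta(k^22^k)$, while $n=\Theta(3^k)$. Since $2^{1.58}<3$, for large $k$ we have
$$n\le(\log K)^2,\qquad N^{1/5}\ge2^{(\log K)^{1.58}},\qquad K=N^{o(1)}.\tag{3}$$

The labels are the triples $(l,i,\pm)$ with $l\le\rho$ and $i\le M$. Define $v(x)\in[-1,1]^K$ by $v_{(l,i,\pm)}(x)=\pm u_l(x)$, and define the probability vector
$$H(x)=(\mathbf 1+\beta\rho\,v(x))/K.$$
Note that $H$ does not depend on a row.

For each row $a$, choose $\xi^a\in\{\pm1\}^K$ so that $\xi^a_{(l,i,-)}=-\xi^a_{(l,i,+)}$, and so that the average of $\xi^a_{(l,i,+)}$ over $i$ is within $1/M$ of $c_{al}$. Let $T^a$ be its split matrix. The function
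$$\hat G=\rho\,\langle v,\xi^a\rangle/K$$
is within $\rho/M$ of $G(a,\cdot)$, and $|\hat G|\le\rho$. The vector $\rho v-\hat G\xi^a$ is orthogonal to both $\mathbf 1$ and $\xi^a$. Using the eigenvalues of $T^a$, we obtain
$$K\,H(x)(T^a)^{-1}=\mathbf 1+\hat G\xi^a+\frac{2\beta}{1+\beta}(\rho v-\hat G\xi^a)=\mathbf 1+G(a,x)\xi^a+e^a(x),\tag{4}$$
where the last equality defines $e^a$. The coordinates of $e^a$ sum to zero. Each lies in the row space of $G$ and has absolute value at most
$$\rho/M+4\beta\rho\le2\rho/M=2^{-km}/(2m).$$

*The concepts.* Let $U(a,x)=\prod_{i\le m}(1-2^kF_i(a,x))$, so that $|1-U|\le2^{km}$. Define
$$p^a(x)=\frac1K\Big(\mathbf 1+G(a,x)\xi^a+(1-U(a,x))\,e^a(x)\Big).$$
Its entries sum to $1$ and are at most $3/K$. To see that they are nonnegative, consider two cases.

- If every $F_i$ is $0$, then $U=1$ and $p^a_j=(1+S\xi^a_j)/K$.
- Otherwise $|G|\le1-1/m$, while each coordinate of $(1-U)e^a$ has absolute value at most $1/(2m)$.

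In the first case, $p^a_j>0$ forces $S=\xi^a_j$. In the second, both $\tau_+$ and $\tau_-$ are nonpositive. Thus
$$p^a_j(x)>0\quad\text{implies}\quad\tau_{\xi^a_j}(a,x)\le0.\tag{5}$$
Moreover, Equation (4) gives
$$p^a(x)T^a=H(x)-U(a,x)\,e^a(x)T^a/K.\tag{6}$$

Now draw a sample with rows $a_1,\dots,a_N$. For each $s\le N$ and $x\in X$, independently draw $f_s(x)$ from $p^{a_s}(x)$. Let $\mathcal F=\{f_1,\dots,f_N\}$, and give $f_s$ the noise matrix $T^{a_s}$.

With probability at least $7/8$, the property of Lemma 2 holds for both clues. By Equation (5), Lemma 3 then applies with $a(s,j)=a_s$ and $z(s,j)=\xi^{a_s}_j$. Together with Lemma 1, this proves the first assertion.

*Orthogonality.* Suppose that the keys of rows $a$ and $a'$ differ in at least three groups. We claim that for all $\psi,\psi'$ in the row space of $G$, and for $x$ uniform in $B$,
$$\mathbf E_x[U(a,x)\,U(a',x)\,\psi(x)\,\psi'(x)]=0.\tag{7}$$

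By the definition of $G$, the product $\psi\psi'$ is a sum of terms, each depending only on $x_0$ and at most two groups of $x$. For each term, choose another group $i$ in which the keys differ. The values $w_iy_i+w_i'$ for two distinct keys are independent and uniform. So given everything except $w_i$ and $w_i'$, the factors $1-2^kF_i(a,x)$ and $1-2^kF_i(a',x)$ are independent with mean zero, and all other factors are fixed. This proves Equation (7).

The probability that the keys of some two sampled rows differ in fewer than three groups is at most $N^2m^22^{-2^k(m-2)}=o(1)$. Fix rows for which this does not happen, and let
$$g_s(x)=T^{a_s}_{f_s(x)}-H(x).$$
This is a difference of probability vectors, so $\|g_s(x)\|_2^2\le2$.

For $s\ne s'$, the $N$ numbers $\langle g_s(x),g_{s'}(x)\rangle$ are independent over the choice of columns and labels, and lie in $[-2,2]$. By Equations (6) and (7), they have mean zero. Likewise, the $N$ events $f_s(x)=f_{s'}(x)$ are independent, each of probability at most $3/K$. By Hoeffding's inequality and Equation (3), with probability $1-o(1)$ all pairs $s\ne s'$ satisfy
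$$\big|\mathbf E_{x\in X}\langle g_s(x),g_{s'}(x)\rangle\big|\le N^{-0.45},\qquad\Pr_{x\in X}[f_s(x)=f_{s'}(x)]\le4/K.\tag{8}$$
Fix a class satisfying both Equation (8) and the first assertion.

*The lower bound.* We finish with the standard argument for nearly orthogonal families [4, 16]. View a query $\chi$ as a map from $X$ to $\{0,1\}^K$. Call $\mathbf E_x\langle\chi(x),H(x)\rangle$ its *default answer*. Our oracle returns the default answer whenever it is valid, and the exact answer otherwise.

For target $f_s$, the default answer is off by $\mathbf E_x\langle\chi,g_s\rangle$. Suppose that this exceeds $\alpha\ge N^{-1/5}$ in absolute value for $w$ indices $s$. Sum the corresponding $g_s$ with suitable signs, and apply the Cauchy–Schwarz inequality and Equation (8). This gives
$$w^2\alpha^2\le K(2w+w^2N^{-0.45}).$$
Since $KN^{-0.45}\le\alpha^2/2$, we obtain $w\le4KN^{2/5}$.

Fix the random bits of an algorithm of complexity $N^{1/5}$, and run it on default answers for at most $N^{1/5}$ queries. For all but $4KN^{3/5}=o(N)$ targets, this is its actual run. Its output agrees on one percent of the inputs with fewer than $200$ concepts. Otherwise, by Equation (8), the union of $200$ agreement sets would have probability at least $2-\binom{200}{2}\cdot4/K>1$. The algorithm therefore succeeds on $o(N)$ targets, and Equation (3) completes the proof. □(Theorem 5)

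Since the hard distribution is uniform, access to unlabeled inputs does not help.

## 7 A Lower Bound for Black-Box Simulations

Theorem 5 leaves open the possibility of a simulation that makes finer use of individual examples. We now bound such simulations, at the price of a slightly higher noise rate.

**Definition 4** *(Black-Box Simulation)* A black-box simulation receives noisy examples and may make two kinds of calls to a distribution-free statistical query algorithm $L$:

- It may supply an accuracy parameter and a list of answers, and receive a name for the next query or the output of $L$.
- It may evaluate a named function at an argument of its choice.

Its *cost* is the number of examples and calls, including the calls needed to evaluate its own hypothesis at one input. It must achieve error at most $1/10$ with probability at least $9/10$. All other computation is free.

Let $\Delta(r)$ be the least integer such that every $\pm1$ matrix of rank at most $r$ has a monochromatic rectangle with both sides of density at least $2^{-\Delta(r)}$. Such a matrix has at most $2^r$ distinct rows and at most $2^r$ distinct columns, so $\Delta(r)\le r$.

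The log-rank conjecture asserts that deterministic communication complexity is polylogarithmic in the rank. Nisan and Wigderson [12] proved that it follows from $\Delta(r)=(\log r)^{O(1)}$.

**Theorem 6** *Fix $\eta>1/2$. For every $r$, every black-box simulation has cost $\Omega(2^{\Delta(r)/2}/r^4)$ on some instance in which:*

- *$K\le4r$, $n\le r$, the distribution is uniform, and $L$ has complexity $\mathrm{poly}(r,1/\epsilon)$;*
- *the noise rate is at most $\eta$, $\kappa(T)=O(K^2)$, and $T_{jj}\ge T_{jl}+1/5$ for all $l\ne j$.*

**Proof:** Let $n=\Delta(r)-2$, which we may assume is positive, and let $N=2^n$. Take a $\pm1$ matrix $\Gamma$ of rank at most $r$ having no monochromatic rectangle with both sides of density at least $1/(2N)$.

*The clues.* We claim that $\tau_z=1[\Gamma=-z]$ is an $(r+1,1/(4r),N)$-clue. The argument is that of Gavinsky and Lovett [8].

Suppose that $-z$ has frequency below $1/(4r)$ in a rectangle with both sides of density at least $1/N$. In at least half of its rows, $-z$ has frequency below $1/(2r)$. Call these rows good, and choose at most $r$ good rows that span all the good rows. On at least half of the rectangle's columns, every chosen row equals $z$. Every good row is constant on these columns, and its value there must be $z$. This contradicts the choice of $\Gamma$.

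Fix a sample having the property of Lemma 2 for both clues.

*Many comparable bases.* From the rows of the sampled $N\times N$ matrix, repeatedly remove a maximum-volume basis of the span of the remaining rows. This produces at least $N/r$ disjoint bases. Their spans are nested, so at most $r$ different spans occur. Their squared volumes are integers between $1$ and $N^r$, so $\lfloor\log(\text{volume})\rfloor$ takes at most $r^2$ values. Hence some set $\mathcal S$ of at least $N/r^4$ bases has a common span, of dimension $w\le r$, and volumes within a factor of $2$.

Let $u_1,\dots,u_w$ be the first of these bases to be removed, and let $b^s_1,\dots,b^s_w$ be the basis $s\in\mathcal S$. Write
$$u_l=\sum_iC^s_{il}\,b^s_i.$$
All these rows were available when $u$ was chosen. By Cramer's rule, the entries of $C^s$ therefore lie in $[-2,2]$, and those of $(C^s)^{-1}$ lie in $[-1,1]$.

*The concepts and the noise.* The $K=4w$ labels are the triples $(i,z,\sigma)$ with $i\le w$ and $z,\sigma\in\{\pm1\}$. Independently for each $s$ and $x$, draw $f_s(x)$ uniformly from the $2w$ labels with $z=b^s_i(x)$. For every outcome, Lemma 3 supplies the algorithm $L$: assign the row $b^s_i$ and the sign $z$ to the label $(i,z,\sigma)$.

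Let $\delta_{i,z,\sigma}$ denote a unit vector, and put
$$\mathbf 1_i=\sum_{z,\sigma}\delta_{i,z,\sigma},\qquad Y_i=\sum_{z,\sigma}z\,\delta_{i,z,\sigma},\qquad V_{i,z}=\sum_\sigma\sigma\,\delta_{i,z,\sigma}.$$
With $\lambda=\min(2\eta-1,1/15)$, define the rows of $T^s$ by
$$T^s_{i,z,\sigma}=\frac{1-\lambda}{4}\big(\mathbf 1_i+\sigma V_{i,z}\big)+\frac\lambda K\Big(\mathbf 1+\frac z2\sum_lC^s_{il}Y_l\Big).$$
These are probability vectors. The diagonal entries are at least $(1-\lambda)/2$, and the others are at most $(1+\lambda)/4$. This gives the required noise rate and gap.

To bound $\kappa$, observe that the rows of $T^s$ sum to $\mathbf 1$, and that
$$\sum_\sigma\sigma T^s_{i,z,\sigma}=\frac{1-\lambda}2V_{i,z},\qquad\sum_{z,\sigma}T^s_{i,z,\sigma}=(1-\lambda)\mathbf 1_i+\frac{4\lambda}K\mathbf 1,$$
$$\sum_{z,\sigma}zT^s_{i,z,\sigma}=\frac{2\lambda}K\sum_lC^s_{il}Y_l.$$
So $V_{i,z}$ and $\mathbf 1_i$ are combinations of rows with total absolute coefficient at most $5$. Inverting $C^s$ expresses $Y_l$ with total at most $K^2/(2\lambda)$. Since
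$$\delta_{i,z,\sigma}=(\mathbf 1_i+zY_i)/4+\sigma V_{i,z}/2,$$
we obtain $\kappa(T^s)\le K^2/\lambda$.

Averaged over the draw of $f_s(x)$, the noisy label of $x$ has distribution
$$\frac1{2w}\sum_{i,\sigma}T^s_{i,\,b^s_i(x),\,\sigma}=\frac1K\Big(\mathbf 1+\frac\lambda{2w}\sum_lu_l(x)Y_l\Big).\tag{9}$$
The right side does not depend on $s$.

*The lower bound.* Suppose that a simulation has cost at most $Q$ on all these instances. Draw the concepts as above, a uniform target index $s^*$, and a uniform test input $x_0$. The simulation predicts $f_{s^*}(x_0)$ correctly with probability at least $0.81$.

With probability at least $1-(Q+1)^2/N$, the test input and the inputs of the first $Q$ examples are all distinct. Condition on any such inputs.

Consider a modified run in which calls to $L$ use an independent copy of $f_{s^*}$, while the examples still come from the original. By Equation (9), the view of this run is independent of $s^*$. Given $s^*$, the view is also independent of the original value $f_{s^*}(x_0)$. So its prediction is correct with probability at most $1/(2w)\le1/2$.

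By the note following Lemma 3, each call consults at most one concept. The modified run therefore consults index $s^*$ with probability at most $Q/|\mathcal S|$. Unless it does so, it coincides with the real run. Hence
$$0.81\le\frac12+\frac Q{|\mathcal S|}+\frac{(Q+1)^2}N,$$
and $Q=\Omega(\sqrt N/r^4)$. □(Theorem 6)

**Corollary 7** *Fix $\eta>1/2$, and consider noise matrices of rate at most $\eta$ satisfying $T_{jj}\ge T_{jl}+1/5$ for all $l\neq j$. No black-box simulation for these matrices has cost polynomial in $K$, $n$, $\kappa(T)$ and the complexity of $L$. If one has quasi-polynomial cost, then the log-rank conjecture is true.*

**Proof:** In Theorem 6, all these parameters are polynomial in $r$. Lemma 4 gives $\Delta(r)=\Omega(3^k)$ for some $r=2^{O(k2^k)}$, which proves the first claim. A cost of $2^{(\log r)^{O(1)}}$ would force $\Delta(r)=(\log r)^{O(1)}$, and the second claim follows from [12]. □(Corollary 7)

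## 8 Open Problems

The noise rate in Theorem 5 approaches $1/2$ at an inverse polynomial rate, as Kearns's definition permits. Is there a polynomial simulation when the rate is a fixed constant below $1/2$? Can the exponent $1.58$ be raised to $2$? Finally, can the class be made explicit, with a polynomial-time statistical query algorithm, and hard for all polynomial-time learners under a standard assumption?

## References

[1] A. Ambainis. Polynomial degree vs. quantum query complexity. *Journal of Computer and System Sciences*, 72(2), 2006.

[2] D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2(4), 1988.

[3] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. In *STOC*, 2004.

[4] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

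[5] I. Diakonikolas and D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. In *COLT*, 2022.

[6] I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.

[7] V. Feldman. A general characterization of the statistical query complexity. In *COLT*, 2017.

[8] D. Gavinsky and S. Lovett. En route to the log-rank conjecture: new reductions and equivalent formulations. In *ICALP*, 2014.

[9] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45(5), 2016.

[10] J. Katz-Samuels, G. Blanchard, and C. Scott. Decontamination of mutual contamination models. *Journal of Machine Learning Research*, 20, 2019.

[11] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6), 1998.

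[12] N. Nisan and A. Wigderson. On rank vs. communication complexity. *Combinatorica*, 15(4), 1995.

[13] R. O'Donnell, X. Sun, L.-Y. Tan, J. Wright, and Y. Zhao. A composition theorem for parity kill number. In *CCC*, 2014.

[14] S. Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.

[15] G. Patrini, A. Rozza, A. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: a loss correction approach. In *CVPR*, 2017.

[16] B. Szörényi. Characterizing statistical query learning: simplified notions and proofs. In *ALT*, 2009.

[17] B. van Rooyen and R. Williamson. A theory of learning with corrupted labels. *Journal of Machine Learning Research*, 18, 2018.
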